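\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\qed}{\hfill$\square$\smallskip}

\begin{document}

\title{The Survival of Capsules under Dynamic Routing}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Capsule networks decide which entities are present by an iterative procedure called dynamic routing.
Experiments show that some output capsules fall to zero when the procedure is repeated.
We determine which capsules these are when each of $M$ input capsules makes an independent Gaussian prediction for each output capsule.
The algorithm is the original one, started from zero logits and run without stopping.
Let $\mu_1>\mu_2>\cdots$ be the signal-to-noise ratios of the outputs.
For a fixed number of outputs with signals of order $\sqrt{\ln M}$, we obtain a phase diagram in the signals and the scale of the predictions.
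At scale $1/M$, capsule $j$ survives or is filtered according as $\mu_1^2+\cdots+\mu_{j-1}^2$ is asymptotically below or above $2\ln M$.
Its own signal matters only through its rank, so reducing the noise can reduce the number of survivors.
For bounded signals at the same scale, we prove that routing turns even very small differences into loads that decrease geometrically with rank.
Only logarithmically many capsules then keep a polynomial number of inputs.
\end{abstract}

\section{Introduction}
A capsule network represents an entity by a vector whose direction describes a pose and whose length is read as a probability of presence.
Every capsule in one layer makes a prediction for every capsule in the next.
Dynamic routing \cite{sabour} combines these predictions, repeatedly strengthening the links whose predictions agree with the current outputs.
One purpose of this design is to recognize several objects in the same image.
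It therefore matters how many output capsules the procedure can keep active together.

Several studies have questioned the effect of routing.
Paik, Kwak and Kim \cite{paik} found that it polarizes the link strengths and seldom changes the predicted class.
Peer et al.\ \cite{peer} proved a limitation on the functions that capsule networks can express.
Mitterreiter et al.\ \cite{mitter} found many dead capsules in trained networks and explained their persistence by vanishing gradients.
That explanation concerns training, and does not describe what routing does to fixed predictions.

On the mathematical side, Wang and Liu \cite{wang} interpreted part of routing as regularized clustering.
The closest work to ours is that of Ye, Li and Shen \cite{ye}.
They showed that routing is a nonlinear gradient method which decreases the concave function $-\sum_j\psi(\|s_j\|)$, where $s_j$ is the net input of capsule $j$ and $\psi(t)=t-\arctan t$.
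They also observed that some capsules tend to zero on random predictions, and called them \emph{filtered}.
In their distribution experiment, the filtered capsule is the one whose predictions are centered at the origin.
This suggests that routing removes capsules which lack evidence, but the decrease of the objective does not decide the matter.
Neither do general results on multiplicative weights, which concern stationarity from almost every starting point \cite{ppw}, or polarization theorems for softmax gradient flows \cite{varre}.
We know of no earlier theorem that identifies or counts the capsules which routing keeps.

In this paper, we answer this question for Gaussian predictions, in a setting where every capsule has evidence.
Theorem 3.1 locates the filtering threshold for strong signals and gives the loads of the survivors.
Theorem 3.2 treats bounded signals and a growing number of capsules.
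Both results have the same explanation.
Unless its output is saturated, a capsule keeps about as many inputs as there are inputs that \emph{disagree with every stronger capsule}.
Its fate is therefore decided by the other capsules.
Both theorems concern the discrete algorithm on a finite sample, at all sufficiently late iterations.

Section II introduces the model and the probabilistic tools.
Section III proves that routing preserves poses and ranks, and deduces the two theorems.
Section IV works out examples, and Section V concludes.

\section{The Gaussian Prediction Model and Its Properties}

\subsection{The Algorithm and the Model}
There are $M$ input capsules and $N\ge2$ output capsules, with predictions $\hat u_{j|i}\in\mathbb R^d$.

\textbf{Definition 2.1} Dynamic routing starts from $b_{ij}(0)=0$ and computes, for $r=0,1,\ldots$,
\begin{align*}
c_{ij}(r)&=\frac{e^{b_{ij}(r)}}{\sum_k e^{b_{ik}(r)}},\qquad
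s_j(r)=\sum_i c_{ij}(r)\hat u_{j|i},\\
v_j(r)&=\psi'(\|s_j(r)\|)\frac{s_j(r)}{\|s_j(r)\|},\\
b_{ij}(r+1)&=b_{ij}(r)+\hat u_{j|i}^Tv_j(r).
\end{align*}
Here $\psi'(t)=t^2/(1+t^2)$, and $v_j=0$ if $s_j=0$.
The \emph{load} of capsule $j$ is $n_j=\sum_i c_{ij}$.
The capsule \emph{survives} if $\inf_r\|v_j(r)\|>0$.
It is \emph{filtered} if $n_j(r)\to0$, which implies $v_j(r)\to0$.

\textbf{Definition 2.2} In the Gaussian model,
\begin{equation*}
\hat u_{j|i}=\sigma w_{ij},\qquad w_{ij}=\mu_je_j+g_{ij},
\end{equation*}
where the $g_{ij}$ are independent standard Gaussian vectors.
The poses $e_j$ are arbitrary unit vectors, $\sigma>0$ is the scale, and $\mu_1\ge\cdots\ge\mu_N\ge\mu_{N+1}:=0$ are the signals.
The predictions are drawn once and stay fixed during routing.

Let $\phi$ and $\Phi$ be the standard normal density and distribution function.
The probability that $w_{ik}^Te_k<0$ for every $k<j$ is
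\begin{equation}
q_j=\prod_{k<j}\Phi(-\mu_k).
\end{equation}

The \emph{state} of the algorithm is $x=(x_1,\ldots,x_N)$, where
\begin{equation*}
x_j(r)=\sigma\sum_{t<r}v_j(t),\qquad b_{ij}(r)=w_{ij}^Tx_j(r).
\end{equation*}
Write $x_j=a_jz_j$ with $a_j=\|x_j\|$, taking $z_j=e_j$ if $x_j=0$.
Put $y_j=\sum_i c_{ij}w_{ij}$, so that $s_j=\sigma y_j$.

For a fixed state $x$, let $\bar n_j(x)$ and $\bar y_j(x)$ be the expectations of $n_j$ and $y_j$.
These are deterministic functions, which we later evaluate at $x(r)$.
Inside an expectation we drop the index $i$.
Thus $b_j=a_j\xi_j$, where the variables $\xi_j=w_j^Tz_j$ are independent and normal, with variance $1$ and means $\nu_j=\mu_je_j^Tz_j$.

\subsection{Estimates That Hold at Every State}
Throughout, $M$ is sufficiently large and
\begin{equation*}
R\ge\max\{N,d,\mu_1,\ln M\}.
\end{equation*}
Implied constants are absolute until Section III-B.
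We use the Gaussian concentration bound
\begin{equation}\label{gauss}
\PP(\|g_{ij}\|\ge\sqrt d+t)\le e^{-t^2/2},\qquad t\ge0.
\end{equation}
Since $M\le e^R$, it gives, for $w_*=\max_k\|w_k\|$,
\begin{equation}\label{tail}
M\,\E\big[(1+w_*)\one\{w_*>3R/2\}\big]\le1/M.
\end{equation}
The next lemma is the relative deviation inequality of Vapnik and Chervonenkis; see \cite[Theorem 5.1]{bbl}.

\textbf{Lemma 2.1} Suppose a class of sets cuts out at most $\Pi$ subsets of any $2M$ points.
For a set in the class, let $m$ count the points of an i.i.d.\ sample of size $M$ that lie in it.
With probability at least $1-1/M$, every set in the class satisfies
\begin{equation*}
|m-\E m|\le2\sqrt{\max(m,\E m)\ln(8M\Pi)}.
\end{equation*}

\textbf{Lemma 2.2} With probability at least $1-2/M$, all $\|w_{ij}\|\le2R$, and for all states $x$ and all $j$,
\begin{equation}\label{conc}
|n_j-\bar n_j|+\|y_j-\bar y_j\|\le R^{-5}\bar n_j+R^{13}.
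\end{equation}

\textbf{Proof} The bound on $\|w_{ij}\|$ follows from (\ref{tail}).
Consider the subsets of $\mathbb R^{Nd}$ defined by at most $N$ strict affine inequalities.
Sauer's lemma gives $\Pi\le(2M+1)^{N(Nd+1)}$, so $\ln(8M\Pi)=O(R^4)$.
Lemma 2.1 and the arithmetic-geometric mean inequality give
\begin{equation}\label{count}
|m-\E m|\le2R^{-7}\E m+O(R^{11}).
\end{equation}
The Gumbel representation of softmax \cite{yellott} states that
\begin{equation*}
c_{ij}=\PP_\chi(b_{ij}+\chi_j>b_{ik}+\chi_k\text{ for all }k\ne j)
\end{equation*}
for independent standard Gumbel variables $\chi_k$.
For fixed $\chi$ and $x$, these are $N-1$ affine inequalities in $(w_{i1},\ldots,w_{iN})$.
Averaging over $\chi$ shows that (\ref{count}) holds for $n_j$.
It also holds for
\begin{equation*}
m_\pm(t)=\sum_i c_{ij}\one\{\pm w_{ij}^Tz>t\},
\end{equation*}
for every unit vector $z$ and every $t$.
Now $y_j^Tz=\int_0^\infty(m_+-m_-)\,dt$.
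Use (\ref{count}) for $t\le2R$ and (\ref{tail}) for $t>2R$.
The total error is $O(R^{-6})\bar n_j+O(R^{12})$. \qed

\textbf{Lemma 2.3} Let $\tau_j=M\E[c_j(1-c_j)]\ge0$. Then
\begin{equation}\label{stein}
\bar y_j=\mu_j\bar n_je_j+\tau_jx_j.
\end{equation}
If $a_j=a_l$ and $\nu_j\ge\mu_l$, then $\bar n_j\ge\bar n_l$ and
\begin{equation}\label{compare}
\bar y_j^Tz_j\ge\|\bar y_l\|+(\nu_j-\mu_l)\bar n_j.
\end{equation}

\textbf{Proof} Gaussian integration by parts \cite{stein} gives $\E[c_jg_j]=\E[c_j(1-c_j)]x_j$, which is (\ref{stein}).
Suppose $a_j=a_l$. Both $c_j-c_l$ and
\begin{equation*}
c_j(1-c_j)-c_l(1-c_l)=(c_j-c_l)(1-c_j-c_l)
\end{equation*}
change sign when $\xi_j$ and $\xi_l$ are exchanged, and both are nonnegative when $\xi_j\ge\xi_l$.
Since $\nu_j\ge\mu_l\ge\nu_l$, the density of $(\xi_j,\xi_l)$ at $(t,t')$ with $t>t'$ is at least its density at $(t',t)$.
Hence $\bar n_j\ge\bar n_l$ and $\tau_j\ge\tau_l$.
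Finally, (\ref{stein}) gives $\bar y_j^Tz_j=\nu_j\bar n_j+\tau_ja_j$ and $\|\bar y_l\|\le\mu_l\bar n_l+\tau_la_l$. \qed

\textbf{Lemma 2.4} Obtain $x'$ from $x$ by replacing $x_l$ with $a'z_l$, where $|a'-a_l|\le\max\{R^{-4},R^{-5}a_l\}$.
Then, for every $k$, both $|\bar n_k(x')-\bar n_k(x)|$ and $\|\bar y_k(x')-\bar y_k(x)\|$ are at most $O(R^{-2})\bar n_k(x)+1$.

\textbf{Proof} If $|a'-a_l|\le R^{-4}$, then $c_k$ changes by a factor $1+O(R^{-3})$ on $\{w_*\le2R\}$.
The complement is covered by (\ref{tail}).

Otherwise $|a'/a_l-1|\le R^{-5}$.
Obtain $w'$ from $w$ by multiplying the coordinate $\xi_l$ by $a'/a_l$.
Then $c_k(w;x')=c_k(w';x)$.
On $\{w'_*\le2R\}$ we have $\|w_k-w_k'\|=O(R^{-4})$, and the density of $w'$ is $1+O(R^{-3})$ times the density of $w$ at the same point.
The complement is again covered by (\ref{tail}).
In both cases the factor $w_k$ in $\bar y_k$ costs a further $O(R)$. \qed

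\section{The Filtering Analysis of Dynamic Routing}
We first show that a capsule with enough expected load keeps its pose and is not overtaken by weaker capsules.
We then show that the lengths $a_j$ separate, and read off the loads.
All statements are made on the event of Lemma 2.2.

\subsection{Preservation of Poses and Ranks}
Put $\theta=R^{-3}$ and $\varepsilon=R^{-5}$.
Let $\Gamma_j$ be the closed convex cone of vectors at angle at most $\theta$ from $e_j$.

\textbf{Definition 3.1} Suppose $\mu_j-\mu_{j+1}\ge1/R$.
A state is \emph{regular at $j$} if $x_j\in\Gamma_j$ and $a_l\le(1+\varepsilon)a_j$ for all $l>j$.

The initial state is regular at every such $j$.
Regularity plays a role similar to the no-crossing property in \cite{varre}, with slack to absorb sampling errors.
Since $\nu_j\ge\mu_j\cos\theta$, it implies
\begin{equation}\label{gap}
\nu_j\ge\mu_l+1/(2R),\qquad j<l\le N+1.
\end{equation}

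\textbf{Lemma 3.1} If $x$ is regular at $j$, then $\PP(b_j=\max_kb_k)\ge q_j/(4N)$. Consequently $\bar n_j\ge Mq_j/(4N^2)$.

\textbf{Proof} The logit $b_j$ is a largest one if $\xi_k\le0$ for all $k<j$, $\xi_j\ge0$, and $\xi_j\ge(1+\varepsilon)\xi_l$ for all $l>j$.
The first condition has probability at least $q_j$ and is independent of the others.
With $\varepsilon$ replaced by $0$, the others hold whenever $\xi_j-\nu_j$ is nonnegative and is the largest of the $\xi_l-\nu_l$, $l\ge j$, by (\ref{gap}).
This has probability at least $1/(2N)$.
Restoring $\varepsilon$ loses at most $\sum_{l>j}\varepsilon\E|\xi_l|\le1/(4N)$.
Finally, $c_j\ge1/N$ whenever $b_j$ is largest. \qed

\textbf{Lemma 3.2} Suppose $x$ is regular at $j$ and $\bar n_j\ge R^{18}$. Then:
\begin{enumerate}
\item $y_j\in\Gamma_j$ and $\|y_j\|\ge\bar n_j/(2R)$.
\item If $l>j$ and $a_l\ge a_j-R^{-4}$, then $\|y_j\|\ge(1+R^{-3})\|y_l\|$.
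\item If $\sigma\le R^{-4}$, the next state $x^+$ is regular at $j$.
\end{enumerate}

\textbf{Proof} 1) By (\ref{conc}) and (\ref{stein}), $y_j-\tau_jx_j$ differs from $\mu_j\bar n_je_j$ by at most $2R^{-5}\bar n_j\le2R^{-4}\mu_j\bar n_j$.
It therefore lies in $\Gamma_j$, and its component along $e_j$ is at least $\mu_j\bar n_j/2$.
Adding $\tau_jx_j\in\Gamma_j$ preserves both properties.

2) Obtain $x'$ by replacing $x_l$ with $a_jz_l$.
By Lemma 2.3 and (\ref{gap}), at $x'$ we have $\bar n_l\le\bar n_j$ and $\|\bar y_j\|\ge\|\bar y_l\|+\bar n_j/(2R)$.
Lemma 2.4 gives $\bar n_j(x')=(1+O(R^{-2}))\bar n_j(x)$ and then $\bar n_l(x)\le2\bar n_j(x)$.
Thus returning to $x$ and applying (\ref{conc}) cost only $O(R^{-2})\bar n_j$, and
\begin{equation*}
\|y_j\|-\|y_l\|\ge\bar n_j/(3R).
\end{equation*}
The claim follows because $\|y_j\|\le2Rn_j\le3R\bar n_j$.

3) By 1), $x_j^+\in\Gamma_j$. Projection on $z_j$ and the triangle inequality give
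\begin{equation}\label{step}
a_j^+\ge a_j+\sigma\|v_j\|\cos2\theta,\qquad a_l^+\le a_l+\sigma\|v_l\|.
\end{equation}
Let $l>j$. If $a_l<a_j-R^{-4}$, then $a_l^+\le a_j\le a_j^+$.
Otherwise $\|v_l\|\le\|v_j\|$ by 2), and $(1+\varepsilon)\cos2\theta\ge1$ gives $a_l^+\le(1+\varepsilon)a_j^+$. \qed

Induction on $r$ with these two lemmas gives the following.

\textbf{Corollary 3.1} Suppose $\sigma\le R^{-4}$, $\mu_j-\mu_{j+1}\ge1/R$ and $Mq_j\ge R^{21}$.
Then, for every $r$, the state is regular at $j$, $\bar n_j\ge R^{18}$ and $v_j\in\Gamma_j$.
Capsule $j$ survives, and $a_j(r)$ grows linearly in $r$.

\subsection{The Filtering Threshold}
Fix $N$, $d$, $\alpha\ge0$ and $\beta_1>\cdots>\beta_N>0$.
Put $L=\sqrt{2\ln M}$, and let $M\to\infty$ with
\begin{equation*}
\mu_j=(\beta_j+o(1))L,\qquad\sigma=M^{-\alpha+o(1)}.
\end{equation*}
Writing $t_+=\max(t,0)$, define
\begin{align}
S_j&=\sum_{k<j}\beta_k^2,\\
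I_j&=\min_t\Big[(t-\beta_j)_+^2+\sum_{k<j}(\beta_k-t)_+^2\Big].\label{Idef}
\end{align}
Both are nondecreasing in $j$, and $t=0$ shows that $I_j\le S_j$.
The minimum is attained in $[\beta_j,\beta_1]$.
Gaussian tail asymptotics give $q_j=M^{-S_j+o(1)}$.
Below, $o(1)$ refers to $M\to\infty$ and is uniform in $r$.
``For large $r$'' means for all $r$ beyond a time that may depend on the predictions.

\textbf{Theorem 3.1} Suppose $S_j\ne1$ and $I_j\ne1-\alpha$ for $j\ge2$.
With probability tending to $1$, the following hold for every $j$.
\begin{enumerate}
\item If $I_j<1-\alpha$, capsule $j$ survives with $\|v_j(r)\|=1-o(1)$ for all $r$. For large $r$, $n_j(r)=M^{1-I_j+o(1)}$.
\item If $I_j\ge1-\alpha$ and $S_j<1$, capsule $j$ survives. For large $r$,
\begin{align*}
n_j(r)&=(1+o(1))Mq_j,\\
\|s_j(r)\|&=(1+o(1))\sigma\mu_jMq_j.
\end{align*}
\item Otherwise capsule $j$ is filtered, and $n_j(r)$ and $v_j(r)$ tend to zero exponentially in $r$.
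\end{enumerate}
In particular, for $\alpha\ge1$, capsule $j$ survives if and only if $\sum_{k<j}\beta_k^2<1$.

\textbf{Proof} Take $R=\ln M$.
The indices in case 1) are $1,\ldots,H$, where $H$ may be zero.
Those in cases 1) and 2) together are $1,\ldots,J$, where $J\ge1$.
The letter $\gamma$ denotes a positive constant, independent of $M$, that may change from line to line.

\emph{Step 1: the first $J$ capsules survive.}
We prove by induction that $x(r)$ is regular at every $j\le J$ and that
\begin{equation}\label{sat}
x_j(r)^Te_j\ge\sigma r/(1+\varepsilon),\qquad j\le H.
\end{equation}
Both hold at $r=0$. Assume that they hold at $r$.

Let $j\le H$. Since all $a_k\le\sigma r$, (\ref{sat}) gives $a_k\le(1+\varepsilon)a_j$ for every $k$.
Let $t\in[\beta_j,\beta_1]$ attain (\ref{Idef}).
If $\xi_j\ge tL+1$ and $\xi_k\le tL$ for all $k\ne j$, then $b_j$ is a largest logit. Hence
\begin{align*}
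\bar n_j&\ge\frac MN\,\Phi(\nu_j-tL-1)\prod_{k\ne j}\Phi(tL-\mu_k)\\
&=M^{1-I_j+o(1)}.
\end{align*}
Lemma 3.2 gives $v_j\in\Gamma_j$ and $\|s_j\|\ge M^\gamma$.
Thus $v_j^Te_j\ge(1-M^{-2\gamma})\cos\theta\ge1/(1+\varepsilon)$.
This proves (\ref{sat}) at $r+1$, and with it regularity at $j$.

Let $H<j\le J$. Then $1-\alpha\le I_j\le S_j<1$, so $\alpha>0$ and Corollary 3.1 applies.
This completes the induction.
For these $j$, Lemmas 3.1 and 3.2 and the inequality $1-\alpha-S_j\le0$ also give
\begin{equation}\label{growth}
a_j(r)\ge\sigma r\,M^{2(1-\alpha-S_j)-o(1)}.
\end{equation}
All of $a_1,\ldots,a_J$ therefore grow linearly.

Put $\zeta_{ik}=w_{ik}^Te_k$.
For $k\le J$ we have $|w_{ik}^Tz_k-\zeta_{ik}|\le2R^{-2}$ at all times.
By regularity, for $k\le J$ and $l>k$,
\begin{equation}\label{rule}
\zeta_{ik}>\|w_{il}\|+1\ \Longrightarrow\ c_{il}(r)\le e^{-a_k(r)/2}.
\end{equation}

\emph{Step 2: the saturated loads.}
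For $2\le j\le\min(H+1,N)$ and $l\ge j$, define
\begin{equation*}
U_{jl}=\{i:\ \max_{k<j}\zeta_{ik}\le\|w_{il}\|+1,\ \|w_{il}\|\le2R\}.
\end{equation*}
By (\ref{rule}), $\limsup_r n_l(r)\le|U_{jl}|$.
For an integer $0\le m\le2R$, the probability that $i\in U_{jl}$ and $m\le\|w_{il}\|<m+1$ is at most
\begin{equation*}
\exp\Big(-\tfrac12(m-\mu_j-\sqrt d)_+^2-\tfrac12\sum_{k<j}(\mu_k-m-2)_+^2\Big),
\end{equation*}
by independence and (\ref{gauss}).
Taking $t=m/L$ in (\ref{Idef}) bounds this by $M^{-I_j+o(1)}$, uniformly in $m$.
Sum over $m$ and use Markov's inequality.
With probability tending to $1$,
\begin{equation}\label{upperA}
\limsup_r n_l(r)\le M^{1-I_j+o(1)},\qquad l\ge j.
\end{equation}
For $j=1$ this is trivial. Together with Step 1 and (\ref{conc}), it proves case 1).
We may now assume $H<N$.

\emph{Step 3: the remaining lengths separate.}
For $H<j\le\min(J+1,N)$, define
\begin{equation*}
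Z_j^\pm=\{i:\ \zeta_{ik}\le\pm4R^{-2}\text{ for all }k<j\}.
\end{equation*}
Since $\mu_kR^{-2}\to0$, both sizes are binomial with mean $(1+o(1))Mq_j$.
For $H<j\le J$ and $l>j$, also define
\begin{equation*}
Z_{jl}=\{i\in Z_j^+:\ \zeta_{ij}\le\|w_{il}\|+1\}.
\end{equation*}
The last condition is independent of membership in $Z_j^+$.
It requires $\|g_{ij}\|+\|g_{il}\|\ge\mu_j-\mu_l-1$, so its probability is at most $M^{-\gamma}$.
By the inequalities of Chebyshev and Markov, with probability tending to $1$, for these $j$ and $l$,
\begin{equation}\label{sizes}
\begin{gathered}
|Z_j^\pm|=(1+o(1))Mq_j,\qquad |Z_{jl}|\le M^{1-S_j-\gamma},\\
\sum_{i\in Z_j^+}\|g_{ij}\|=o(\mu_jMq_j).
\end{gathered}
\end{equation}

We claim that, for $H<j\le\min(J+1,N)$ and large $r$,
\begin{equation}\label{sep}
a_l\le M^{-\gamma}a_k\quad\text{whenever }k<j\le l.
\end{equation}
Consider first $j=H+1$. The claim is empty if $H=0$.
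Otherwise $I_{H+1}>1-\alpha$, so (\ref{upperA}) and $\|v_l\|\le(2R\sigma n_l)^2$ give $\limsup_r\|v_l\|\le M^{-\gamma}$.
Sum over the iterations and compare with (\ref{sat}).

Suppose (\ref{sep}) holds for $j$.
If $i\notin Z_j^+$, there is $k<j$ such that, for all $l\ge j$ and large $r$,
\begin{equation}\label{lost}
b_{ik}-b_{il}\ge a_k(2R^{-2}-2RM^{-\gamma})\ge a_kR^{-2}.
\end{equation}
Thus $c_{il}\to0$ exponentially.
If $j\le J$ and $l>j$, then (\ref{rule}) further gives $\limsup_r n_l\le|Z_{jl}|$. Hence
\begin{equation*}
\limsup_r\frac{a_l(r)}{\sigma r}\le(2R\sigma|Z_{jl}|)^2\le M^{2(1-\alpha-S_j)-\gamma}.
\end{equation*}
By (\ref{growth}), and since $a_k\ge a_j/2$ for $k<j$, this proves (\ref{sep}) for $j+1$.

\emph{Step 4: the remaining loads.}
Let $H<j\le J$. By (\ref{lost}), $c_{ij}\to0$ outside $Z_j^+$.
If $i\in Z_j^-$, the same calculation gives $b_{ij}-b_{ik}\ge a_kR^{-2}$ for all $k<j$, so $c_{ik}\to0$.
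If moreover $i$ lies in no $Z_{jl}$, then (\ref{rule}) gives $c_{ij}\to1$.
Now (\ref{sizes}) gives the load in case 2).
It also gives $\|s_j\|$, because $y_j=\mu_jn_je_j+\sum_ic_{ij}g_{ij}$.

Finally, if $J<N$, then $S_{J+1}>1$ and $Mq_{J+1}\to0$.
The set $Z_{J+1}^+$ is therefore empty with probability tending to $1$, and (\ref{lost}) proves case 3). \qed

The proof uses $\beta_j>\beta_{j+1}$ only for $j\le J$, where $\beta_{N+1}=0$.
The filtered capsules may therefore have equal or zero signals.
The proof also describes the window around the threshold.

\textbf{Corollary 3.2} Keep the hypotheses of Theorem 3.1, except that $S_{J+1}=1$ and $Mq_{J+1}\to\lambda<\infty$.
With probability tending to $1$, the total load $\sum_{l>J}n_l(r)$ has an integer limit as $r\to\infty$.
This limit is asymptotically Poisson with mean $\lambda$.
In particular, all these capsules are filtered with probability tending to $e^{-\lambda}$.

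\textbf{Proof} Only the last paragraph of the preceding proof used $S_{J+1}>1$.
The expected size of $Z_{J+1}^+\setminus Z_{J+1}^-$ is $o(1)$.
When this difference is empty, the first paragraph of Step 4 shows that $\sum_{l>J}c_{il}$ tends to $1$ on $Z_{J+1}^+$ and to $0$ elsewhere.
The size of $Z_{J+1}^+$ is binomial with mean tending to $\lambda$. \qed

\subsection{The Geometric Law for Bounded Signals}
We now let $N$ and $d$ vary with $M$. Fix $\kappa\ge1$ and assume
\begin{equation}\label{weak}
\mu_1\le\kappa,\quad\sigma\le\frac\kappa M,\quad\min_{j\le N}(\mu_j-\mu_{j+1})\ge\frac1R.
\end{equation}
In this subsection, constants and the lower bound on $M$ depend only on $\kappa$.
Suppose for now that $M\ge R^{21}$, and let $J$ be the largest index with $Mq_J\ge R^{21}$.
Corollary 3.1 applies to every $j\le J$.

Neighboring capsules can now have comparable loads, so Step 3 above is not available.
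We show instead that a long run of comparable lengths pushes its two ends apart.
Define
\begin{equation*}
F_k(t)=\PP(b_k\le t),\qquad G_j=\prod_{k\ne j}F_k.
\end{equation*}
Thus $F_k(t)=\Phi(t/a_k-\nu_k)$ if $a_k>0$. For $a_j>0$, put
\begin{align*}
p_j&=\int_{\mathbb R}\phi(t-\nu_j)G_j(a_jt)\,dt,\\
h_j&=\int_{\mathbb R}t\,\phi(t-\nu_j)G_j(a_jt)\,dt.
\end{align*}
These are unchanged when the whole state is multiplied by a positive number.
Note that $h_j$ is the derivative of $\E\max_kb_k$ in $a_j$.
A related static effect, the concentration of optimal Gaussian variances on few variables, appears in \cite{leme}.

With $b_*=\max_{k\ne j}b_k$, we have
\begin{equation*}
\E|c_j-\one\{b_j>b_*\}|\le N\E e^{-|b_j-b_*|}\le N/a_j,
\end{equation*}
because $b_j$ is independent of $b_*$ and has density at most $1/(2a_j)$.
By the Cauchy--Schwarz inequality, uniformly in the rest of the state,
\begin{equation}\label{hard}
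\bar n_j-Mp_j\to0,\quad\bar y_j^Tz_j-Mh_j\to0\quad(a_j\to\infty).
\end{equation}

\textbf{Lemma 3.3} For every $D\ge1$ there is an integer $W=W(D,\kappa)$ with the following property.
Suppose $x$ is regular at $1,\ldots,J$, with $a_J>0$.
If $l=j+W\le J$ and $\rho=a_j/a_l\in[1,3]$, then
\begin{equation*}
h_j\ge(1+R^{-3})\rho^Dh_l.
\end{equation*}

\textbf{Proof} Normalize $a_l=1$. For $j<k<l$ we have $a_k\in[1/2,4]$ and $\nu_k\in[0,\kappa]$.
Replace $a_j$ by a variable $u\in[1,\rho]$, keeping everything else fixed.

At $u=1$, apply Lemma 2.3 to large multiples of the state and use (\ref{hard}).
This gives $p_j\ge p_l$ and $h_j\ge h_l+p_j/(2R)$.
The state is still regular at $l$, so Lemma 3.1 gives $p_l\ge1/M$.
By (\ref{tail}), $h_j\le2Rp_j+1/M\le3Rp_j$. Therefore
\begin{equation}\label{atone}
h_j(1)\ge(1+R^{-3})h_l(1).
\end{equation}

The function $h_l(u)$ is nonincreasing, since $t\Phi(t/u-\nu_j)$ is nonincreasing in $u$ for every real $t$.
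Write $h_j=h^+-h^-$ by splitting its integral at zero.
Then $h^-(u)$ is nonnegative and nonincreasing.
It suffices to prove
\begin{equation*}
T:=\frac{d\ln h^+}{d\ln u}\ge D,
\end{equation*}
for then $h_j(\rho)\ge\rho^Dh^+(1)-h^-(1)\ge\rho^Dh_j(1)$.

Let $\omega$ be the probability measure on $(0,\infty)$ with density $t\phi(t-\nu_j)G_j(ut)/h^+$.
This density is an increasing function times $te^{-t^2/2}$.
Its mean is therefore at least $\sqrt{\pi/2}>1$.
Differentiation, followed by integration by parts, gives two formulas:
\begin{equation}\label{two}
T=\int t\,\partial_t\ln G_j(ut)\,d\omega=\int\big(t(t-\nu_j)-2\big)\,d\omega.
\end{equation}
Put $t_0=2D+2+\kappa$.
Every factor of $G_j$ makes a nonnegative contribution to $\partial_t\ln G_j(ut)$.
For $0<t\le t_0$, each factor with $j<k<l$ contributes at least $\phi(6t_0)/4$.
Choose $W$ so that $(W-1)\phi(6t_0)/4\ge t_0$. Then, for all $t>0$,
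\begin{equation*}
\partial_t\ln G_j(ut)+t-\nu_j\ge t_0-\kappa.
\end{equation*}
Adding the two formulas in (\ref{two}) gives $2T\ge t_0-\kappa-2=2D$. \qed

\textbf{Theorem 3.2} There is a constant $A=A(\kappa)$ such that, under (\ref{weak}) and for $M\ge A$, the following holds with probability at least $1-2/M$.
For large $r$ and every $j$,
\begin{equation}\label{law}
A^{-1}Mq_j-R^A\le n_j(r)\le AMq_j+R^A.
\end{equation}
For $j<N$, the same bounds hold for $\|s_j(r)\|/\sigma$.

\textbf{Proof} If $M<R^{21}$, the bounds follow from $n_j\le M$ and $\|y_j\|\le2RM$.
Otherwise define $J$ as above.
For $j\le J$, Corollary 3.1, Lemma 3.2, (\ref{conc}) and (\ref{hard}) give, for large $r$,
\begin{equation}\label{transfer}
\frac{n_j}{Mp_j}=1+O(R^{-4}),\qquad\frac{\|y_j\|}{Mh_j}=1+O(R^{-4}).
\end{equation}

\emph{Step 1: the lengths decrease geometrically.}
Since $h_j\le\kappa+1$, we have $\|s_j\|\le t_1:=2\kappa(\kappa+1)$ for $j\le J$ and large $r$.
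Put $D=1+t_1^2$. On $(0,t_1]$,
\begin{equation}\label{elastic}
\frac{d\ln\psi'(t)}{d\ln t}=\frac2{1+t^2}\ge\frac1D.
\end{equation}
Take $W$ from Lemma 3.3, let $l=j+W\le J$, and put $\rho=a_j/a_l$.
Suppose that $r$ is large and $\rho\le3$.
Use Lemma 3.2 if $\rho\le1$, and Lemma 3.3 with (\ref{transfer}) otherwise. In both cases,
\begin{equation*}
\|y_j\|/\|y_l\|\ge(1+R^{-3}/2)\max(1,\rho)^D.
\end{equation*}
By (\ref{elastic}), $\|v_j\|\cos2\theta\ge(1+R^{-4})\rho\|v_l\|$.
With $\eta_r=\sigma\|v_l\|/a_l$, inequality (\ref{step}) now gives
\begin{equation*}
\frac{\rho(r+1)}{\rho(r)}\ge1+\frac{R^{-4}\eta_r}{1+\eta_r}.
\end{equation*}
By Corollary 3.1, $\eta_r$ lies between two positive multiples of $1/r$, which may depend on the instance.
Thus $\rho$ increases while it is at most $3$, and it cannot remain there forever.
If $\rho(r)>3$ and $r$ is large, then $\rho(r+1)\ge3/(1+\eta_r)\ge2$.
Hence $\rho\ge2$ for large $r$. Together with regularity, this gives
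\begin{equation}\label{geo}
a_j/a_k\le4\cdot2^{-(j-k)/W},\qquad k\le j\le J.
\end{equation}

\emph{Step 2: upper bounds.}
The function $\ln\Phi$ is Lipschitz on $[-\kappa,\infty)$, and $0\le\mu_k-\nu_k\le R^{-5}$ for $k\le J$.
Summing (\ref{geo}) over $k$ therefore gives, for $j\le J$ and $t\ge0$,
\begin{equation*}
\prod_{k<j}F_k(2a_jt)\le q_je^{O(1+t)}.
\end{equation*}
For $l\ge j$ we have $b_l\le2a_j|\xi_l|$. Conditioning on $\xi_l$ yields
\begin{equation}\label{upperB}
\E\big[(1+|\xi_l|)\one\{b_k\le b_l\text{ for all }k<j\}\big]=O(q_j).
\end{equation}
Taking $l=j$ gives $p_j,h_j=O(q_j)$, and (\ref{transfer}) gives the upper bounds for $j\le J$.
For $l>J$, use
\begin{equation*}
c_l\le\one\{b_k\le b_l\text{ for all }k<J\}+\sum_{k<J}e^{-|b_k-b_l|}.
\end{equation*}
The sum has expectation at most $\sum_{k<J}1/a_k\to0$.
By (\ref{upperB}) and $q_{J+1}\ge\Phi(-\kappa)q_J$, we get $\bar n_l=O(Mq_J)=O(R^{21})$ for large $r$.
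Thus $n_l=O(R^{21})$ by (\ref{conc}), and $\|y_l\|=O(R^{22})$.

\emph{Step 3: lower bounds.}
We may assume $Mq_j\ge R^A$, so that $j\le J$.
For $t\ge1$, the factors of $G_j(a_jt)$ with $k<j$ have product at least $q_j$.
By (\ref{geo}), those with $j<k\le J$ have product at least
\begin{equation*}
\prod_{m\ge1}\Phi(2^{m/W}/4-\kappa)>0.
\end{equation*}
If $J<N$, then $\Phi(-\kappa)^{J+1-j}R^A\le Mq_{J+1}<R^{21}$.
For large enough $A$, this forces $J-j\ge W\log_2(16R)$.
Hence $a_k\le a_j/(2R)$ for $k>J$, and these factors have product at least $\Phi(R)^R\ge1/2$.
There is thus a constant $\gamma>0$ with
\begin{equation}\label{Glow}
G_j(a_jt)\ge\gamma q_j,\qquad t\ge1.
\end{equation}
It follows that $p_j\ge\gamma\Phi(-1)q_j$.

If $j<N$, then $j+1\le J$. Since $\nu_j\ge0$,
\begin{equation*}
h_j\ge\int_0^\infty t\phi(t-\nu_j)\big[G_j(a_jt)-G_j(-a_jt)\big]dt.
\end{equation*}
The integrand is nonnegative.
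For $t\ge2\kappa+2$, regularity gives $F_{j+1}(a_jt)\ge\Phi(1)>3/4$ and $F_{j+1}(-a_jt)\le1/2$.
The bracket is then at least $G_j(a_jt)/3$.
By (\ref{Glow}), $h_j$ is at least a positive constant times $q_j$.
Now apply (\ref{transfer}). \qed

\textbf{Corollary 3.3} Assume (\ref{weak}) with $R=M^{o(1)}$.
With probability tending to $1$, for large $r$, the capsules of rank above $1+\log_2M$ have total load at most $M^{o(1)}$.
Suppose also that $N\ge\log_2M$ and that $\mu_1$ and $\mu_N$ tend to the same $\mu\ge0$.
Then, for fixed $0<\gamma<1$, the number of capsules with load at least $M^\gamma$ is
\begin{equation*}
(1-\gamma+o(1))\frac{\ln M}{\ln(1/\Phi(-\mu))}.
\end{equation*}

\textbf{Proof} Use (\ref{law}) and $NR^A=M^{o(1)}$.
The first claim follows from $q_j\le2^{1-j}$.
The second follows from $\ln q_j=(j-1)(\ln\Phi(-\mu)+o(1))$. \qed

\section{Examples}
The following examples are computed from the theorems and hold with probability tending to $1$. They are not simulations.

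\subsection{Changing the Scale}
Take $N=2$ and $(\beta_1,\beta_2)=(2,1)$, so that $I_2=1/2$ and $S_2=4$.
For every $\alpha<1$, both outputs start with length $1-o(1)$, since $\|s_j(0)\|=(1+o(1))\sigma M\mu_j/2$.
If $\alpha<1/2$, the second capsule keeps this length forever.
If $1/2<\alpha<1$, it tends to zero.
A common rescaling of the predictions thus decides whether routing erases an object that it first reported with near certainty.

\subsection{Changing the Signals}
Take $N=3$ and $\alpha=1$. Theorem 3.1 gives the following outcomes.
\begin{center}
\begin{tabular}{cccc}
\hline
$(\beta_1,\beta_2,\beta_3)$&$S_2$&$S_3$&Survivors\\
\hline
$(0.9,0.3,0.1)$&$0.81$&$0.90$&$1,2,3$\\
$(0.9,0.8,0.7)$&$0.81$&$1.45$&$1,2$\\
$(1.8,0.6,0.2)$&$3.24$&$3.60$&$1$\\
\hline
\end{tabular}
\end{center}
The third capsule survives in the first row and is filtered in the second, although its signal there is seven times as large.
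The third row has the same mean predictions as the first if we halve $\sigma$.
Halving the noise therefore removes two of the three capsules.

\subsection{Nearly Equal Signals}
Take fixed $d$, $\sigma=1/M$, $N=\lceil(\ln M)^2\rceil$ and $\mu_j=N^{-1}+(N-j)N^{-3}$.
All signals agree within a factor $1+1/N$, and all initial loads equal $M/N$.
Theorem 3.2 applies with $R=N^3$.
Since $\sum_k\mu_k\le2$, we have $q_j=\Theta(2^{-j})$.
For fixed $\gamma>0$ and all $j\le(1-\gamma)\log_2M$, routing eventually gives
\begin{equation*}
n_j=\Theta(2^{-j}M),\qquad\|v_j\|=\Theta(4^{-j}),
\end{equation*}
with absolute constants.

\section{Conclusion}
We have determined which capsules dynamic routing filters on Gaussian predictions with strong, distinct signals, and how it divides the inputs when the signals are bounded.
Outside saturation, the load of capsule $j$ is governed by $\prod_{k<j}\Phi(-\mu_k)$, which does not involve its own signal.
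A filtered capsule therefore need not represent an absent entity.
Our results concern long runs and do not bound the number of iterations needed to reach this behavior.
They leave open equal signals among the survivors, the boundary $I_j=1-\alpha$, and which capsules below the error term $R^A$ in Theorem 3.2 tend exactly to zero.

\end{document}
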